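\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\avar}{\operatorname{AVaR}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Risk Forms and Inspections: Identification and Comparison of Observation Kernels in Two-Stage Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
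\maketitle

\begin{abstract}
In a partially observable two-stage system, the risk of a cost depends on how the hidden state is inspected, even if the cost does not involve the observation and no decision follows it. We determine how much of the observation kernel can be recovered from such risks. The marginal and conditional forms are arbitrary continuous law invariant monetary risk forms, and costs may involve independent noise at each stage. For a fixed prior, every pair of forms has a degree $d\le\infty$: the risks determine exactly the first $d$ moments of the posterior. We find all pairs of finite degree. When the prior varies, either both forms are the same entropic form and the kernel has no effect, or the kernel is determined up to equivalence of experiments. Moreover, either risk is monotonic in the Blackwell order, or no two inequivalent kernels are comparable. The latter holds whenever one non-entropic form is used at both stages.
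\end{abstract}

\section{Introduction}

Risk-averse multistage optimization evaluates a random cost by applying one risk measure to the conditional values of another. Dentcheva and Ruszczy\'nski \cite{DR} placed this construction in a setting where the probability measure is variable. Their \emph{risk forms} $\rho[Z,P]$ depend on a cost $Z$ and a measure $P$, and their disintegration formula splits a conditionally consistent form on a product space into a marginal and a conditional form. They apply it to a system in which a state $Y$ stays hidden and a first-stage decision selects the kernel $K$ that generates an observation $X$. We call $K$ an \emph{inspection}.

For a given joint distribution of $X$ and $Y$, the prospect of observing $X$ does not alter the risk \cite[Sec.~6.1]{DR}. A change of the kernel can alter it, even when the cost does not involve $X$ and nothing is decided afterwards. Each inspection therefore induces its own risk form $\rho^K[Z,P]$, where $P$ is the prior distribution of $Y$. We ask: \emph{can the inspection be recovered from the risks of costs that do not refer to its result?}

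The case in which nothing can be recovered is known. Kupper and Schachermayer \cite{KS} proved that a relevant, law invariant, and time consistent risk measure is entropic or the essential supremum. Two-period versions are due to F\"ollmer \cite{Fo} and, without convexity or continuity, to Beiglb\"ock, Pesenti, and Sylvestre \cite[Th.~2.15]{BPS}. These theorems say that any other nested form distinguishes \emph{some} information structures. They do not say which ones. Information has been identified from choices made after the observation \cite{DLST,Lu}, but here no such choice is available. The closest result we know concerns expected utility at both stages, where our question becomes that of the uniqueness of the second-order belief in Seo's model \cite{Seo}. It is noted there that a polynomial outer utility detects only finitely many moments of the belief, while an exponential one determines it.

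We answer the question for all continuous law invariant monetary forms, without convexity, smoothness, or strict monotonicity. Section \ref{s:model} sets up the model, which has independent noise at each stage, as in \cite{KS,BPS}. In Section \ref{s:degree}, we fix the prior and prove that the risks determine exactly the first $d$ moments of the posterior, where $d\in\{1,2,\dots,\infty\}$ depends on the two forms alone. We then list all pairs with $d<\infty$. In particular, a non-entropic form used at both stages distinguishes \emph{every} two inspections with different distributions of the posterior. For continuous forms, this strengthens the Kupper--Schachermayer theorem.

Our second group of results uses the freedom to vary the measure. In Section \ref{s:priors}, we show that the risk form $\rho^K$ determines $K$ up to equivalence, unless both stages use the same entropic form. We also compare inspections. Monotonicity of a recursive evaluation with respect to information is known to correspond to a curvature condition \cite{KP,GKP98}, which is restrictive outside expected utility \cite{GKP00}. We prove that when monotonicity fails in both directions, no two inequivalent inspections are comparable at all.

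Finally, in Section \ref{s:state}, we remove the noise variables for a class of forms containing \cite[Ex.~4.4]{DR}. Examples show that in general neither of the noise variables, nor continuity, can be dropped.

\section{Risk Models with Variable Observation Kernels}
\label{s:model}

Let $\Mc$ be the space of finite signed measures on $\Rb$ with compact support, and let $\Pc_c$ be the set of probability measures in $\Mc$. The letter $I$ always denotes a compact interval of positive length, and $\Mc(I)$ and $\Pc(I)$ consist of the measures carried by $I$. The quantile function of $\mu\in\Pc_c$ is $\varPhi_\mu$. For a measure $P$, a function $f$, and a kernel $L$, we write $Pf=\int f\,dP$ and $PL=\int L(y)\,P(dy)$. We regard a law invariant risk form as a function of the distribution of the cost.

\begin{definition}
A form $R:\Pc_c\to\Rb$ is \emph{regular} if it is nondecreasing in the usual stochastic order, normalized, translation equivariant, and weakly continuous on every $\Pc(I)$. A regular form is of \emph{coherent type} if it is positively homogeneous and consistent with the increasing convex order.
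\end{definition}

A regular form satisfies $R(\delta_c)=c$ and maps $\Pc(I)$ into $I$. The Average Value at Risk $\avar_\alpha$ with tail probability $\alpha\in(0,1]$ and the coherent mean--semideviation forms of finite order are of coherent type. Put
\[
e_\gamma(x)=e^{\gamma x}\quad(\gamma\ne0),\qquad e_0(x)=x,\qquad
\Ent_\gamma(\mu)=e_\gamma^{-1}\Big(\int e_\gamma\,d\mu\Big).
\]
The \emph{entropic} forms $\Ent_\gamma$, $\gamma\in\Rb$, are regular. They include the expected value $\Eb=\Ent_0$.

Throughout, $R$ and $S$ are regular forms; $R$ is the marginal form and $S$ the conditional one. The state $Y$ takes values in a Polish space $\Yc$ and has prior $P\in\Pc(\Yc)$. An inspection is a kernel $K:\Yc\to\Pc(\Xc)$, where the Polish space $\Xc$ may depend on $K$. The pair $(Y,X)$ has distribution $P\otimes K$, and the \emph{posterior} is the random measure $\varGamma=\Law(Y\,|\,X)$. For a second inspection $K'$ we write $X'$ and $\varGamma'$.

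The noise variables $\xi_1,\xi_2$ are uniform on $(0,1]$ and independent of each other and of $(Y,X)$. The first is revealed together with $X$, and the second is not. A \emph{cost} is a bounded measurable function $Z(y,\xi_1,\xi_2)$. It does not depend on $x$, so the same costs can be evaluated under all inspections.

\begin{definition}
The risk form \emph{induced} by $K$ is
\begin{equation}
\label{induced}
\rho^K[Z,P]=R(\Law W),\qquad W=S\big(\Law(Z(Y,\xi_1,\xi_2)\,|\,X,\xi_1)\big).
\end{equation}
\end{definition}

This is the objective in \cite[Sec.~6.2]{DR} for the observation $(X,\xi_1)$ when there is no second-stage control. We write $\rho^K\le\rho^{K'}$ if the inequality holds for all costs and all priors.

\begin{definition}
Two inspections \emph{agree to order $d\in\{1,2,\dots,\infty\}$ at $P$} if $\Eb\varGamma^{\otimes j}=\Eb\varGamma'^{\otimes j}$ for all finite $j\le d$. They are \emph{equivalent}, written $K\sim K'$, if $\varGamma$ and $\varGamma'$ have the same distribution for every prior. The inspection $K'$ is a \emph{garbling} of $K$ if $K'(y)=K(y)G$ for some kernel $G$ and all $y$.
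\end{definition}

For finite $\Yc$, these are Blackwell's notions of equivalence and comparison \cite{Bl}. The measure $\Eb\varGamma^{\otimes j}$ is the joint law of $j$ conditionally independent draws from the posterior. Any two inspections agree to order one, because $\Eb\varGamma=P$. By rescaling and polarization, agreement to order $d$ at $P$ is equivalent to
\begin{equation}
\label{moments}
\Eb(\varGamma f)^j=\Eb(\varGamma' f)^j\quad\text{for all finite } j\le d\text{ and all measurable } f:\Yc\to[0,1].
\end{equation}
By the Cram\'er--Wold theorem, the laws of the bounded variables $\varGamma f$ determine the law of $\varGamma$. Thus agreement to order $\infty$ at $P$ means that $\varGamma$ and $\varGamma'$ have the same distribution.

To handle the nonlinearity of $R$, we pass to the comparisons that survive mixing. For $\alpha,\beta\in\Pc_c$, write $\alpha\unlhd\beta$ if
\[
R\big((1-\varepsilon)\nu+\varepsilon\alpha\big)\le R\big((1-\varepsilon)\nu+\varepsilon\beta\big)
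\quad\text{for all }\nu\in\Pc_c,\ \varepsilon\in[0,1].
\]
Define
\begin{gather*}
\Cc=\{t(\beta-\alpha):t\ge0,\ \alpha\unlhd\beta\},\qquad \Nc=\Cc\cap(-\Cc),\\
\Uc_I=\Big\{u\in C(I):\int u\,d\zeta\ge0\ \text{ for all }\zeta\in\Cc\cap\Mc(I)\Big\}.
\end{gather*}
The relation $\unlhd$ is familiar in decision theory \cite{CMM}, and the next lemma is a version of the multi-utility theorem of Dubra, Maccheroni, and Ok \cite{DMO}. We include a proof, because we need all intervals at once.

\begin{lemma}
\label{l:cone}
The set $\Cc$ is a translation invariant convex cone, and $\alpha\unlhd\beta$ if and only if $\beta-\alpha\in\Cc$. A measure $\zeta\in\Mc(I)$ belongs to $\Cc$ if and only if $\int u\,d\zeta\ge0$ for all $u\in\Uc_I$.
\end{lemma}

\begin{proof}
Translation invariance is inherited from $R$. If $\alpha_i\unlhd\beta_i$ for $i=1,2$, we may replace one component of a mixture at a time, and so $t\alpha_1+(1-t)\alpha_2\unlhd t\beta_1+(1-t)\beta_2$ for $t\in[0,1]$. Hence $\Cc$ is convex.

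For the second assertion, it suffices to show that $R(\nu_0)\le R(\nu_1)$ whenever $\nu_0,\nu_1\in\Pc_c$ and $\nu_1-\nu_0=t(\beta_0-\alpha_0)$ with $t\ge0$ and $\alpha_0\unlhd\beta_0$. For $\varepsilon\in(0,1)$, put
\[
\lambda_s=(1-\varepsilon)\big((1-s)\nu_0+s\nu_1\big)+\varepsilon\alpha_0,\qquad s\in[0,1].
\]
Choose $n$ with $\theta=(1-\varepsilon)t/n\le\varepsilon$. Then $\lambda_s\ge\theta\alpha_0$, and $\lambda_{s+1/n}$ arises from $\lambda_s$ by replacing $\theta\alpha_0$ with $\theta\beta_0$. After $n$ steps we get $R(\lambda_0)\le R(\lambda_1)$, and we let $\varepsilon\downarrow0$.

The last assertion follows from the bipolar theorem, once the cone $\Cc\cap\Mc(I)$ is shown to be weak$^*$ closed. By the Krein--\v{S}mulian theorem and the separability of $C(I)$, it is enough to consider a sequence $\zeta_n\to\zeta$ in this cone with $\|\zeta_n\|\le2$. Write $\zeta_n=\beta_n-\alpha_n$ with $\alpha_n,\beta_n\in\Pc(I)$. Then $\alpha_n\unlhd\beta_n$. Along a subsequence, $\alpha_n\to\alpha$ and $\beta_n\to\beta$, and continuity of $R$ gives $\alpha\unlhd\beta$. Thus $\zeta\in\Cc$.
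\end{proof}

The functions in $\Uc_I$ are nondecreasing, since $\delta_x\unlhd\delta_y$ for $x<y$. They are not all constant, since $\delta_y\unlhd\delta_x$ is false. If $R$ is of coherent type, they are convex, because then $\delta_{(x+y)/2}\unlhd\frac12(\delta_x+\delta_y)$.

\begin{definition}
A \emph{profile} is a function
\[
\phi(s)=S\big((1-s)\mu_0+s\mu_1\big),\qquad s\in[0,1],
\]
with $\mu_0,\mu_1\in\Pc_c$. A \emph{test} is a function $\psi=u\circ\phi$, where $\phi$ is a profile with values in some interval $I$ and $u\in\Uc_I$.
\end{definition}

Profiles and tests are continuous. For $I=[a,b]$, the profile $\phi_I$ generated by $\mu_0=\delta_a$ and $\mu_1=\delta_b$ maps $[0,1]$ onto $I$. In particular, some test is not constant.

The following lemma turns risk comparisons into conditions that are linear in the distribution of the posterior. The smoothing step in its proof is borrowed from the universal approximation theorem of Leshno, Lin, Pinkus, and Schocken \cite{LLPS}.

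\begin{lemma}
\label{l:linear}
Fix a prior $P$ and two inspections $K,K'$.
\begin{enumerate}
\item If $\Eb\,u(S(\varGamma L))\le\Eb\,u(S(\varGamma' L))$ for all $I$, all $u\in\Uc_I$, and all kernels $L:\Yc\to\Pc(I)$, then $\rho^K[\cdot,P]\le\rho^{K'}[\cdot,P]$.
\item Suppose $\rho^K[\cdot,P]\le\rho^{K'}[\cdot,P]$. For a measurable $f:\Yc\to[0,1]$, let $\Delta_j=\Eb(\varGamma'f)^j-\Eb(\varGamma f)^j$. If $\Delta_j=0$ for all $j<k$, then every test $\psi$ satisfies $\Delta_k\,\psi^{(k)}\ge0$ in the sense of distributions on $(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $Z$ take values in $I$, and put $L_v(y)=\Law Z(y,v,\xi_2)$. The variable in \eqref{induced} is $W=S(\varGamma L_{\xi_1})$, and similarly $W'=S(\varGamma'L_{\xi_1})$. Integrating the hypothesis over $v$, we get $\Eb u(W)\le\Eb u(W')$ for all $u\in\Uc_I$. By Lemma \ref{l:cone}, $\Law W\unlhd\Law W'$, and hence $R(\Law W)\le R(\Law W')$.

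(ii) Let $\psi=u\circ\phi$, with $\phi$ generated by $\mu_0,\mu_1$. Take $a,t\ge0$ with $a+t\le1$, and put $L(y)=\mu_0+(a+tf(y))(\mu_1-\mu_0)$. For $\nu\in\Pc_c$ and $\varepsilon\in[0,1]$, consider the cost
\[
Z(y,\xi_1,\xi_2)=\begin{cases}
\varPhi_{L(y)}(\xi_2)&\text{if }\xi_1\le\varepsilon,\\
\varPhi_\nu\big((\xi_1-\varepsilon)/(1-\varepsilon)\big)&\text{if }\xi_1>\varepsilon.
\end{cases}
\]
Its risk is $\rho^K[Z,P]=R\big((1-\varepsilon)\nu+\varepsilon\Law\phi(a+t\varGamma f)\big)$. As $\nu$ and $\varepsilon$ are arbitrary, $\Law\phi(a+t\varGamma f)\unlhd\Law\phi(a+t\varGamma'f)$. Therefore
\begin{equation}
\label{test-ineq}
\Eb\,\psi(a+t\varGamma f)\le\Eb\,\psi(a+t\varGamma'f).
\end{equation}
Let $\chi\ge0$ be smooth with compact support in $(0,1)$. The function $\varPsi(t)=\int\psi(a+t)\chi(a)\,da$ is smooth near $0$, and $\varPsi^{(k)}(0)=\langle\psi^{(k)},\chi\rangle$. Integrating \eqref{test-ineq} against $\chi$ and using Taylor's formula, we obtain, as $t\downarrow0$,
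\[
0\le\Eb\,\varPsi(t\varGamma'f)-\Eb\,\varPsi(t\varGamma f)=\frac{t^k}{k!}\,\Delta_k\,\langle\psi^{(k)},\chi\rangle+o(t^k).\qedhere
\]
\end{proof}

\section{The Degree of a Pair of Risk Forms}
\label{s:degree}

In this section the prior is fixed.

\begin{definition}
The \emph{degree} $d$ of the pair $(R,S)$ is the supremum of the degrees of its tests, where a function that is not a polynomial has degree $\infty$.
\end{definition}

Since some test is not constant, $d\ge1$. We need a standard fact about polynomial functionals.

\begin{lemma}
\label{l:polar}
Let $p$ be a real function on $\Pc(I)$ or on $\Pc_c$, weakly continuous on the measures carried by any compact interval. If $p$ is a polynomial of degree at most $k$ along every segment, where $k\ge1$, then $p(\mu)=\int h\,d\mu^{\otimes k}$ for a continuous function $h$.
\end{lemma}

\begin{proof}
Restrict $p$ to the simplex of measures on a finite set. In affine coordinates, Lagrange interpolation shows that $p$ is a polynomial on every box in the interior. By connectedness and continuity, it is one polynomial on the whole simplex. Restriction to a generic line shows that its degree is at most $k$. Extend it to a homogeneous polynomial of degree $k$ in the weights. The polarization formula gives the representation on the simplex, with
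\[
h(z_1,\dots,z_k)=\frac1{k!}\sum_{\emptyset\ne J\subset\{1,\dots,k\}}(-1)^{k-|J|}\,|J|^k\;p\Big(\frac1{|J|}\sum_{i\in J}\delta_{z_i}\Big).
\]
This function is continuous and does not depend on the finite set. Finitely supported measures are dense, and the lemma follows.
\end{proof}

\begin{theorem}
\label{t:degree}
Let $(R,S)$ have degree $d$. For every Polish space $\Yc$, every prior $P$, and all inspections $K,K'$, we have $\rho^K[\cdot,P]=\rho^{K'}[\cdot,P]$ if and only if $K$ and $K'$ agree to order $d$ at $P$.
\end{theorem}

\begin{proof}
Suppose the risks are equal but \eqref{moments} fails for some $f$. Let $k\le d$ be the first index with $\Delta_k\ne0$. Lemma \ref{l:linear}(ii), applied in both directions, gives $\psi^{(k)}=0$ for every test. Hence $d<k$, a contradiction.

Conversely, suppose the inspections agree to order $d$. If $d=\infty$, the posteriors have the same law, and so do the variables $W$ in \eqref{induced}. If $d<\infty$ and $u\in\Uc_I$, Lemma \ref{l:polar} yields $u(S(\mu))=\int h\,d\mu^{\otimes d}$ on $\Pc(I)$. For every kernel $L:\Yc\to\Pc(I)$,
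\[
\Eb\,u(S(\varGamma L))=\int_{\Yc^d}\Big(\int h\;d\big[L(y_1)\otimes\dots\otimes L(y_d)\big]\Big)\,\big(\Eb\varGamma^{\otimes d}\big)(dy).
\]
The right-hand side is the same for $K'$, and Lemma \ref{l:linear}(i) applies in both directions.
\end{proof}

A finite degree means a real loss of information. For $\Yc=\{0,1\}$ and $0<P\{1\}<1$, every distribution on $[0,1]$ with mean $P\{1\}$ is the law of $\varGamma\{1\}$ for some inspection, and finitely many moments do not determine such distributions. We now find all pairs for which this loss occurs.

\begin{theorem}
\label{t:finite}
The degree of $(R,S)$ is finite if and only if there exist $\gamma\in\Rb$ and integers $k,m\ge1$ such that:
\begin{enumerate}
\item $e_\gamma(S(\mu))=\int h\,d\mu^{\otimes k}$ for all $\mu\in\Pc_c$, with a continuous $h:\Rb^k\to\Rb$;
\item $R(\mu)$ depends only on the numbers $\int e_\gamma^{\,j}\,d\mu$, $j=1,\dots,m$.
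\end{enumerate}
In this case, the degree is the least possible value of $km$.
\end{theorem}

\begin{proof}
Assume (i) and (ii). By (ii), every measure that annihilates $1,e_\gamma,\dots,e_\gamma^m$ belongs to $\Nc$. Hence every $u\in\Uc_I$ is a polynomial in $e_\gamma$ of degree at most $m$. By (i), $e_\gamma\circ\phi$ is a polynomial of degree at most $k$ for every profile $\phi$. Thus $d\le km$.

Now let $d<\infty$. We shall obtain (i) and (ii) with $km\le d$. Let $V_I$ be the linear span of $\Uc_I$. The map $v\mapsto v\circ\phi_I$ embeds $V_I$ in the polynomials of degree at most $d$, so $\dim V_I\le d+1$. By Lemma \ref{l:cone}, $\Nc\cap\Mc(I)$ is the annihilator of $V_I$. Any finite family in $\Mc$ lies in one $\Mc(I)$, and so $\Nc$ has codimension at most $d+1$ in $\Mc$.

A linear functional on $\Mc$ that vanishes on $\Nc$ is represented on each $\Mc(I)$ by an element of $V_I$. It is therefore given by a continuous function on $\Rb$. These functions form a finite-dimensional translation invariant space $V$ whose annihilator is $\Nc$. Consequently, $R(\mu)$ depends only on the integrals $\int v\,d\mu$, $v\in V$, and $V$ strictly contains the constants. Furthermore,
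\begin{equation}
\label{V-poly}
v\circ\phi\ \text{ is a polynomial of degree at most } d,\quad\text{for all } v\in V\text{ and all profiles }\phi.
\end{equation}
The complexification of a finite-dimensional translation invariant space of continuous functions has a basis $x^je^{\lambda x}$, where $\lambda$ ranges over a finite set $\varLambda\subset\mathbb{C}$ and $0\le j\le n_\lambda$ (see \cite{AK}). We apply this to $V$.

If $\varLambda=\{0\}$, take $\gamma=0$ and $m=n_0$. Then (ii) holds. By \eqref{V-poly} for $x$ and $x^m$, every profile is a polynomial of degree at most $d/m$.

Otherwise, fix a nonconstant profile $\phi$. For $\lambda\in\varLambda\setminus\{0\}$, the function $Q_\lambda=e^{\lambda\phi}$ is a nonconstant polynomial without zeros in $[0,1]$. Hence $\phi$ is smooth, and $\phi'$ coincides with the rational function $r=Q_\lambda'/(\lambda Q_\lambda)$. This function is real and does not depend on $\lambda$, and
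\begin{equation}
\label{residue}
\lim_{s\to\infty}s\,r(s)=\frac{\deg Q_\lambda}{\lambda}\ne0.
\end{equation}
Thus the nonzero elements of $\varLambda$ are positive integer multiples of one real number. The derivative of a rational function cannot satisfy \eqref{residue}, so $\phi$ is not rational. It follows that $n_\lambda=0$ for every $\lambda\in\varLambda$, including $\lambda=0$; otherwise $\phi=(\phi e^{\lambda\phi})/e^{\lambda\phi}$ would be rational by \eqref{V-poly}.

Write the nonzero exponents as $j_1\gamma,\dots,j_n\gamma$, where the positive integers $j_i$ have greatest common divisor one, and let $m=\max_i j_i$. Then (ii) holds. For an arbitrary profile $\phi$, the function $e^{\gamma\phi}$ is a product of integer powers of the polynomials $e^{j_i\gamma\phi}$, and so it is rational. Its $m$th power is a polynomial of degree at most $d$. Hence it is itself a polynomial, of degree at most $d/m$.

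In both cases, $e_\gamma\circ S$ is a polynomial of degree at most $k=\lfloor d/m\rfloor$ along every segment. It is not constant, so $k\ge1$, and Lemma \ref{l:polar} gives (i).
\end{proof}

\begin{corollary}
\label{c:degree}
The degree has the following properties:
\begin{enumerate}
\item $d=1$ if and only if $R=S=\Ent_\gamma$ for some $\gamma\in\Rb$;
\item If $R=S$ is not entropic, then $d=\infty$;
\item If $R$ is of coherent type and $R\ne\Eb$, then $d=\infty$ for every regular $S$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Equal entropic forms satisfy Theorem \ref{t:finite} with $k=m=1$. Conversely, if $k=m=1$, evaluation at Dirac measures gives $h=e_\gamma$, so $S=\Ent_\gamma$. The function $e_\gamma$ has the same integral under $\mu$ and $\delta_{S(\mu)}$, whence $R(\mu)=S(\mu)$.

(ii) Suppose $R=S$ and $d<\infty$, and take $\gamma,k,m,h$ from Theorem \ref{t:finite}. Define $p(\mu)=\int h\,d\mu^{\otimes k}$ on all of $\Mc$. Let $\mu\in\Pc_c$, and let $\zeta\in\Mc\setminus\{0\}$ annihilate $1,e_\gamma,\dots,e_\gamma^m$. Put $\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon|\zeta|/\|\zeta\|$. For small $|t|$, the measure $\mu_\varepsilon+t\zeta$ is a probability measure with the same risk as $\mu_\varepsilon$. The polynomial $t\mapsto p(\mu_\varepsilon+t\zeta)$ is therefore constant. Letting $\varepsilon\downarrow0$, we get $p(\mu+\zeta)=p(\mu)$.

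By the Vandermonde formula, $\zeta$ can be chosen so that $\mu+\zeta$ is carried by $m+1$ fixed points, with weights affine in the numbers $M_j=\int e_\gamma^{\,j}\,d\mu$. Hence
\[
e_\gamma(S(\mu))=Q(M_1,\dots,M_m),\qquad\mu\in\Pc_c,
\]
for one polynomial $Q$. Given $t>0$, transform $\mu$ so that $e_\gamma$ is multiplied by $t$: by a translation if $\gamma\ne0$, and by a dilation if $\gamma=0$. Since $S$ lies between the extreme outcomes,
\[
\big|Q(tM_1,t^2M_2,\dots,t^mM_m)\big|\le t\max_{\operatorname{supp}\mu}|e_\gamma|\quad\text{for all }t>0.
\]
This polynomial in $t$ must reduce to its linear term $cM_1t$, where $c$ is the coefficient of $M_1$ in $Q$. Dirac measures give $c=1$, and so $S=\Ent_\gamma$.

(iii) Suppose $d<\infty$, and let $V$ be the space from the proof of Theorem \ref{t:finite}. By positive homogeneity, $\Nc$ and $V$ are invariant under dilations. As $V$ has finite dimension, $\varLambda=\{0\}$. Thus $\Nc$ consists of the measures whose moments of orders $0,\dots,m$ vanish.

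Let $D\subset\Rb^m$ be the image of $\Cc$ under $\zeta\mapsto(\int x^j\,d\zeta)_{j=1}^m$. A linear functional that is nonnegative on $D$ corresponds to a polynomial without constant term that is nondecreasing and convex on $\Rb$. The only such polynomials are $cx$, $c\ge0$. Hence the closure of the convex cone $D$ contains the half-space $\{x_1\ge0\}$, and $D$ contains its interior. Since $\Cc+\Nc=\Cc$, it follows that $\alpha\unlhd\beta$ whenever $\alpha$ has a strictly smaller mean than $\beta$. Comparison with Dirac measures gives $R=\Eb$.
\end{proof}

If a regular form is time consistent and is used at both stages, then $\rho^K$ does not depend on $K$. Theorem \ref{t:degree} gives $d=1$, so the form is entropic, as in \cite{KS,BPS}. Part (ii) adds that there is no intermediate case: for every other regular form, the risks at a single prior determine the whole distribution of the posterior.

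\begin{example}
\label{e:degrees}
Let $R=\Eb$, so that $\Uc_I$ consists of the nondecreasing affine functions. Let $S$ be the distortion form
\[
S(\mu)=a+\int_a^b g\big(\mu(t,b]\big)\,dt,\qquad\mu\in\Pc([a,b]),
\]
where $g$ is continuous and nondecreasing, $g(0)=0$, and $g(1)=1$. The function $g$ is a profile, and no profile has a larger degree. Hence $d=\deg g$. For $S=\avar_\alpha$ with $0<\alpha<1$, which is \cite[Ex.~4.4]{DR}, the degree is infinite. For $g(s)=1-(1-s)^n$, the expected maximum of $n$ independent copies, it equals $n$. Thus all degrees occur among coherent pairs.

For $R=\Ent_{\gamma_1}$ and $S=\Ent_{\gamma_2}$ with $\gamma_1\gamma_2\ne0$, the tests are affine functions of $(a+bs)^{\gamma_1/\gamma_2}$. The degree is $\gamma_1/\gamma_2$ if this ratio is a positive integer, and it is infinite otherwise.
\end{example}

\section{Identification and Comparison with Variable Priors}
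\label{s:priors}

We now use both arguments of $\rho^K$. Second moments at all priors turn out to contain all higher moments.

\begin{lemma}
\label{l:tilt}
If $K$ and $K'$ agree to order two at every prior, then $K\sim K'$.
\end{lemma}

\begin{proof}
Fix $P$ and a measurable $f:\Yc\to[0,1]$. For $0\le t<1$, let $P_t$ have density $(1+tf)/(1+tPf)$ with respect to $P$. When $P$ is replaced by $P_t$, the law of $X$ is multiplied by $(1+t\varGamma f)/(1+tPf)$, and the posterior becomes
\[
\varGamma_t(dy)=\frac{1+tf(y)}{1+t\varGamma f}\,\varGamma(dy).
\]
For $f_t=1/(1+tf)$ we have $\varGamma_tf_t=1/(1+t\varGamma f)$. Denoting by $\Eb_t$ the expectation under the new prior, we obtain
\[
(1+tPf)\,\Eb_t(\varGamma_tf_t)^2=\Eb\,\frac1{1+t\varGamma f}=\sum_{j\ge0}(-t)^j\,\Eb(\varGamma f)^j.
\]
The left-hand side is the same for $K'$. Comparing coefficients gives \eqref{moments} for all $j$.
\end{proof}

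\begin{theorem}
\label{t:main}
If $R=S$ is entropic, then $\rho^K$ does not depend on $K$. For every other pair of regular forms,
\begin{equation}
\label{identification}
\rho^K=\rho^{K'}\quad\Longleftrightarrow\quad K\sim K',
\end{equation}
and exactly one of the following statements is true for all $\Yc$, $K$, and $K'$:
\begin{enumerate}
\item $\rho^K\le\rho^{K'}$ whenever $K'$ is a garbling of $K$;
\item $\rho^K\ge\rho^{K'}$ whenever $K'$ is a garbling of $K$;
\item $\rho^K\le\rho^{K'}$ only if $K\sim K'$.
\end{enumerate}
The first holds if all tests are concave, the second if all are convex, and the third otherwise.
\end{theorem}

\begin{proof}
By Corollary \ref{c:degree}(i), equal entropic forms have degree one and all other pairs have degree at least two. The first assertion and \eqref{identification} follow from Theorem \ref{t:degree} and Lemma \ref{l:tilt}.

Let $K'$ be a garbling of $K$. Generating $X'$ from $X$, we have $\varGamma'=\Eb[\varGamma\,|\,X']$. If all tests are concave, then $u\circ S$ is continuous and concave on $\Pc(I)$ for every $u\in\Uc_I$. Jensen's inequality gives the hypothesis of Lemma \ref{l:linear}(i), and (i) follows. If all tests are convex, (ii) follows in the same way.

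In the remaining case, some test is not concave and some test is not convex. Suppose $\rho^K\le\rho^{K'}$, and fix $P$ and $f$. Since $\Delta_1=0$, Lemma \ref{l:linear}(ii) gives $\Delta_2\psi''\ge0$ for all tests. Neither $\Delta_2>0$ nor $\Delta_2<0$ is possible. The inspections thus agree to order two at every prior, and Lemma \ref{l:tilt} yields (iii).

Finally, let $K$ reveal a binary state and let $K'$ be uninformative. Any two of (i)--(iii), together with \eqref{identification}, would imply $K\sim K'$, which is false.
\end{proof}

For $0<\alpha<1$, the pair $(\Eb,\avar_\alpha)$ satisfies (i) and the pair $(\avar_\alpha,\Eb)$ satisfies (ii). The nested forms most often used in optimization satisfy (iii).

\begin{corollary}
\label{c:incomparable}
Suppose that $R=S$ is not entropic, or that $R$ and $S$ are of coherent type and both differ from $\Eb$. Then, for any two inequivalent inspections, there are a cost and a prior for which the first gives strictly smaller risk, and a cost and a prior for which the second does.
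\end{corollary}

\begin{proof}
We must show that the tests are neither all concave nor all convex.

Let $R=S$, and suppose all tests are concave; for convex tests all inequalities are reversed. For $\mu,\nu\in\Pc_c$ and $\varepsilon\in[0,1]$, put
\[
\lambda=(1-\varepsilon)\nu+\varepsilon\mu,\qquad\lambda'=(1-\varepsilon)\nu+\varepsilon\delta_{S(\mu)}.
\]
If $I$ carries $\mu$ and $\nu$, Jensen's inequality gives $\int u\,d\lambda'\le u(S(\lambda))$ for all $u\in\Uc_I$. That is, $\lambda'\unlhd\delta_{S(\lambda)}$. Taking $\varepsilon=0$ shows that $\nu\unlhd\delta_{S(\nu)}$ for all $\nu$. We also get $R(\lambda')\le S(\lambda)=R(\lambda)$ for all $\nu$ and $\varepsilon$, which says that $\delta_{S(\mu)}\unlhd\mu$. Hence $\mu-\delta_{S(\mu)}\in\Nc$ for every $\mu$. As $\Nc$ is a linear space, every profile satisfies
\[
\delta_{\phi(s)}-(1-s)\delta_{\phi(0)}-s\delta_{\phi(1)}\in\Nc.
\]
Thus all tests are affine, and $R$ is entropic by Corollary \ref{c:degree}(i).

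Now let both forms be of coherent type. The class of profiles is then closed under positive affine transformations of the values. Put
\begin{equation}
\label{g-def}
g(s)=S\big((1-s)\delta_0+s\delta_1\big).
\end{equation}
This function is continuous and nondecreasing, with $g(0)=0$ and $g(1)=1$. The ratio $g(s)/s=S((1-s)\delta_0+s\delta_{1/s})$ is nonincreasing, by consistency with the increasing convex order. Hence $g$ is locally Lipschitz on $(0,1]$, and $g'(a)>0$ at some $a\in(0,1)$. For $c\in\Rb$ and $b>0$, the profiles
\[
s\mapsto c+b\,\frac{g(a+ts)-g(a)}{t\,g'(a)}
\]
converge uniformly to $c+bs$ as $t\downarrow0$. If all tests are concave, it follows that every $u\in\Uc_I$ is concave in the interior of $I$. Being also convex, $u$ is affine. By Lemma \ref{l:cone}, $R$ depends only on the mean, so $R=\Eb$.

If all tests are convex, choose a nonconstant $u\in\Uc_I$ and an interior point $c$ with $u'(c)>0$. For any profile $\phi$, the convex functions $(u(c+t\phi)-u(c))/t$ converge to $u'(c)\phi$ as $t\downarrow0$. All profiles are therefore convex, and Jensen's inequality gives $S\le\Eb$. Consistency with the increasing convex order gives $S\ge\Eb$, so $S=\Eb$.
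\end{proof}

For instance, suppose the controlled observation problem of \cite[Sec.~6.2]{DR} uses $\avar_\alpha$ and $\avar_\beta$, with $\alpha,\beta\in(0,1)$. Then no kernel, not even the uninformative one, can be discarded in favor of an inequivalent kernel before the cost and the prior are specified.

\section{Costs Depending on the State Alone}
\label{s:state}

When the marginal form is the expected value and the conditional form is of coherent type, varying the prior makes the noise variables unnecessary. The proof uses two classical tools of the theory of experiments, the Hellinger transform and total variation norms of linear combinations \cite{To}.

\begin{theorem}
\label{t:state}
Let $R=\Eb$, and let $S\ne\Eb$ be of coherent type. If $\rho^K[\mathbf{1}_B,P]=\rho^{K'}[\mathbf{1}_B,P]$ for all Borel sets $B\subset\Yc$ and all priors $P$, then $K\sim K'$.
\end{theorem}

\begin{proof}
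With $g$ given by \eqref{g-def}, define
\[
w(s)=\frac{g(s)-s}{1-s}=1+S\big(s\delta_0+(1-s)\delta_{-1/(1-s)}\big),\qquad0\le s<1.
\]
The measures on the right increase with $s$ in the convex order. Hence $w$ is nondecreasing; it is also continuous, with $w(0)=0$ and $w\le1$. If $w$ were identically zero, $S$ would equal $\Eb$ on all two-point distributions. Every $\mu\in\Pc_c$ lies, in the convex order, between a Dirac measure and a two-point distribution, so we would have $S=\Eb$. Therefore $F(\ell)=w(e^\ell/(1+e^\ell))$ is the distribution function of a nonzero finite positive measure $\kappa$ on $\Rb$.

Let $P_0,P_1$ be priors with $P_0(B)=0$ and $P_1(B)=1$. Put $Q_i=P_iK$, and let $q_i$ be the density of $Q_i$ with respect to $Q_0+Q_1$. Let $\nu$ be the image under $\log(q_1/q_0)$ of the restriction of $Q_0$ to $\{q_0q_1>0\}$. Then $\int(1+e^\ell)\,\nu(d\ell)\le2$. Under the prior $P=(P_0+e^\theta P_1)/(1+e^\theta)$, the posterior probability of $B$ is $\pi=e^\theta q_1/(q_0+e^\theta q_1)$. Since $g(s)=s+(1-s)w(s)$ for $s<1$ and $g(1)=1$,
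\[
\rho^K[\mathbf{1}_B,P]=\Eb\,g(\pi)=P(B)+\frac1{1+e^\theta}\int F(\theta+\ell)\,\nu(d\ell).
\]
Let $\nu'$ be the corresponding measure for $K'$, and let $\eta=\nu-\nu'$. Then $\int F(\theta+\ell)\,\eta(d\ell)=0$ for all $\theta$. In other words, the convolution of $\kappa$ with the reflection of $\eta$ is zero. The Fourier transform of $\kappa$ does not vanish near the origin, so that of $\eta$ vanishes there.

The function $H(z)=\int e^{z\ell}\,\eta(d\ell)$ is continuous on the strip $0\le\operatorname{Re}z\le1$ and holomorphic inside. We have just seen that it vanishes on a segment of the boundary. By the Schwarz reflection principle, $H\equiv0$, and thus $\nu=\nu'$. Consequently, for all $a,b>0$, the total variation norm
\[
\|aQ_1-bQ_0\|=a+b-2\int\min(ae^\ell,b)\,\nu(d\ell)
\]
is the same for both inspections.

Now take any prior $P$ and any bounded measurable $f$. If $f$ takes both signs with positive probability, write $fP=aP_1-bP_0$, with $P_0,P_1$ as above and $B=\{f>0\}$. Then $\Eb|\varGamma f|=\|aQ_1-bQ_0\|$. Otherwise $\Eb|\varGamma f|=|Pf|$. In either case, $\Eb|\varGamma f|=\Eb|\varGamma'f|$. Replacing $f$ by $f-c$, we get $\Eb|\varGamma f-c|=\Eb|\varGamma'f-c|$ for all $c\in\Rb$. Hence $\varGamma f$ and $\varGamma'f$ have the same law for every $f$, and $K\sim K'$.
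\end{proof}

The last three examples show that \eqref{identification} fails in general if $\xi_1$, $\xi_2$, or continuity is removed. In all of them, $\Yc=\{0,1\}$ and $\pi=\varGamma\{1\}$.

\begin{example}
Let $R=S=\avar_\alpha$ with $0<\alpha<1/4$. For $\alpha\le t\le(1-\alpha)/3$, consider the inspection with three signals given by
\[
K_t(0)=(2t,\,1-3t,\,t),\qquad K_t(1)=(t,\,1-3t,\,2t).
\]
These inspections are pairwise inequivalent. However, under any prior, the three posteriors do not depend on $t$, and each signal has probability at least $\alpha$. If a cost does not involve $\xi_1$, its risk is the largest of the three conditional risks, which is the same for all $t$.
\end{example}

\begin{example}
Let $R=\Eb$, and let $S$ be the distortion form of Example \ref{e:degrees} with
\[
g(s)=s+\varepsilon\big(s^{1/3}(1-s)^{2/3}-s^{2/3}(1-s)^{1/3}\big).
\]
The derivative of the bracket tends to $+\infty$ at both endpoints, so $g$ is increasing for small $\varepsilon>0$. If a cost does not involve $\xi_2$, its risk depends on $K$ only through $\Eb g(\pi)$ and $\Eb g(1-\pi)$. For all priors, these are determined by the two numbers $\int q_0^{1/3}q_1^{2/3}$ and $\int q_0^{2/3}q_1^{1/3}$, where $q_i$ is the density of $K(i)$ with respect to $K(0)+K(1)$. They are two linear functionals of the law of $\pi$ under the uniform prior, and they do not determine it. Thus Theorem \ref{t:state} also fails without consistency with the increasing convex order.
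\end{example}

\begin{example}
Let $R=S=\frac12(\Eb+\operatorname{ess\,sup})$. This form is coherent and not entropic, but it is not weakly continuous. If $K(0)$ and $K(1)$ have the same null sets, the conditional essential supremum of a cost does not depend on $X$. For each value of $\xi_1$, the variable $W$ in \eqref{induced} is then affine in $\pi$. Among such inspections, $\rho^K$ depends only on the essential infimum and supremum of the likelihood ratio.
\end{example}

\section{Conclusions}

For continuous law invariant monetary forms, we have determined exactly what a two-stage risk form retains of the observation kernel. At one prior it retains the first $d$ moments of the posterior, and $d$ is finite only for the polynomial and exponential-polynomial pairs of Theorem \ref{t:finite}. With variable priors it retains either nothing or the entire experiment. Treating the measure as an argument of the form is what removes the intermediate cases. It also leads to the alternative between monotonicity in the Blackwell order and complete incomparability.

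Two questions remain open. One is to describe all pairs for which costs depending on the state alone identify the kernel; Theorem \ref{t:state} and the examples after it give only part of the answer. The other concerns the composite disintegration of \cite[Sec.~5]{DR}: how much of a sequence of inspections can be recovered from the nested risk?

\begin{thebibliography}{99}

\bibitem{AK} P.~M. Anselone and J.~Korevaar. Translation invariant subspaces of finite dimension. \emph{Proc. Amer. Math. Soc.}, 15:747--752, 1964.

\bibitem{BPS} M.~Beiglb\"ock, S.~M. Pesenti, and M.~Sylvestre. Adapted law invariance and time-consistent dynamic risk measures. arXiv:2607.04392, 2026.

\bibitem{Bl} D.~Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.}, 24:265--272, 1953.

\bibitem{CMM} S.~Cerreia-Vioglio, F.~Maccheroni, and M.~Marinacci. Stochastic dominance analysis without the independence axiom. \emph{Management Sci.}, 63:1097--1109, 2017.

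\bibitem{DR} D.~Dentcheva and A.~Ruszczy\'nski. Risk forms: representation, disintegration, and application to partially observable two-stage systems. arXiv:1807.02300, 2018.

\bibitem{DLST} D.~Dillenberger, J.~S. Lleras, P.~Sadowski, and N.~Takeoka. A theory of subjective learning. \emph{J. Econom. Theory}, 153:287--312, 2014.

\bibitem{DMO} J.~Dubra, F.~Maccheroni, and E.~A. Ok. Expected utility theory without the completeness axiom. \emph{J. Econom. Theory}, 115:118--133, 2004.

\bibitem{Fo} H.~F\"ollmer. Spatial risk measures and their local specification: the locally law-invariant case. \emph{Stat. Risk Model.}, 31:79--101, 2014.

\bibitem{GKP98} S.~Grant, A.~Kajii, and B.~Polak. Intrinsic preference for information. \emph{J. Econom. Theory}, 83:233--259, 1998.

\bibitem{GKP00} S.~Grant, A.~Kajii, and B.~Polak. Temporal resolution of uncertainty and recursive non-expected utility models. \emph{Econometrica}, 68:425--434, 2000.

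\bibitem{KP} D.~M. Kreps and E.~L. Porteus. Temporal resolution of uncertainty and dynamic choice theory. \emph{Econometrica}, 46:185--200, 1978.

\bibitem{KS} M.~Kupper and W.~Schachermayer. Representation results for law invariant time consistent functions. \emph{Math. Financ. Econ.}, 2:189--210, 2009.

\bibitem{LLPS} M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6:861--867, 1993.

\bibitem{Lu} J.~Lu. Random choice and private information. \emph{Econometrica}, 84:1983--2027, 2016.

\bibitem{Seo} K.~Seo. Ambiguity and second-order belief. \emph{Econometrica}, 77:1575--1605, 2009.

\bibitem{To} E.~Torgersen. \emph{Comparison of Statistical Experiments}. Cambridge University Press, 1991.

\end{thebibliography}

\end{document}
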